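\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\allowdisplaybreaks

\begin{document}
\title{Hiding Every Function of a Source with Side-information and Shared Key: Rate Regions for Regular Sources and the Exact Lossless Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider source coding with a shared key when the sender, the receiver and an eavesdropper have different side-information $W$, $Y$ and $Z$ about a finite-alphabet memoryless source $X$. We ask how much key is needed for full equivocation, and how much for entropic secrecy, under which the message does not help to guess any function of the source fixed in advance.

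For lossless coding without $W$, we solve the entropic secrecy problem for every source. The minimum key rate is $[H(X|Y,C)-H(X|Z)]^+$, where $C$ is the common part of the observations of the sender and the eavesdropper. We also find the exact optimal exponent of the eavesdropper's advantage as a function of the message rate and the key rate.

For the model with $W$, we give single-letter rate-key-distortion regions for both criteria under three assumptions: the sender can reproduce the receiver's output, the source satisfies a rank condition called regularity, and $C$ is constant or known to the receiver. The last two hold for almost every source if $|\mathcal X|(|\mathcal Z|-|\mathcal W|)\ge|\mathcal Z|-1$. No Markov chain or ordering of the side-information is assumed.

\medskip\noindent
\textbf{Keywords---} Source coding, side-information, shared key, entropic security, equivocation, secrecy exponent.
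\end{abstract}

\section{Introduction}
A sender observes a source $X^n$ together with side-information (SI) $W^n$, and describes the source in one public message. The receiver has SI $Y^n$, and a passive eavesdropper has SI $Z^n$. The sender and the receiver also share a key of rate $R_0$. We want the smallest $R_0$ for which the message is of no use to the eavesdropper.

Ghourchian, Stavrou, Oechtering and Skoglund \cite{GSOS} found the rate-distortion-equivocation region when $W$ is absent. They left open the model with $W$, for which they expected some form of key extraction. They also observed that, in their scheme, the first $[I(U;Z)-I(U;Y)]^+$ bits of key rate spent on a layer $U$ give no gain in equivocation. We show that a difference of this form is the exact price of a different guarantee, namely that the message does not help to guess any function of the source. The converse behind this result also determines, for a large class of sources, how much key $W$ is worth.

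\subsection{Literature Review}
Shannon's cipher system \cite{Shannon} was extended to lossy coding by Yamamoto \cite{Yamamoto}. Equivocation with SI at the receiver and the eavesdropper was studied without a key in \cite{PR,GEP,VP}, and with a key in \cite{GSOS,Gunlu}. Chia and Kittichokechai \cite{CK} considered $W=Y$. Their bounds meet when SI at the sender does not lower the rate-distortion function and, in addition, either $X\to Y\to Z$ or the receiver knows $Z$. Tyagi, Narayan and Gupta \cite{TNG} related secure function computation to secret-key capacity for an eavesdropper without SI.

Encryption that hides every function of a high-entropy message is called entropically secure. It was developed by Russell and Wang \cite{RW} and by Dodis and Smith \cite{DS1}, who also combined it with error correction \cite{DS2}. Their lower bound on the key length chooses a worst-case message distribution after the cipher is fixed, so it does not apply to a given source with given SI. Indeed, without SI, a key of vanishing rate is enough. Schieler and Cuff \cite{SC} showed this for per-letter distortion at the eavesdropper. Li and El Gamal \cite{LE} showed it for all functions, with maximal correlation of order $2^{-k/2}$ for $k$ key bits.

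The closest work with SI is by Song, Cuff and Poor \cite{SCP}. When $I(X;Y)>I(X;Z)$, their keyless lossless scheme keeps the eavesdropper's per-letter distortion at its value without the message. Their tight result assumes that the receiver's SI is more capable. We know of no earlier converse that gives the key rate when the eavesdropper has the better SI.

\subsection{Contribution}
Theorem~\ref{thm:region} treats the general model of \cite{GSOS}. It gives the single-letter regions for entropic secrecy and for full equivocation, assuming a regular source, common reconstruction, and a common part known to the receiver. Theorem~\ref{thm:exp} treats lossless coding without $W$ and makes no assumption on the joint distribution. It gives the minimum key rate for entropic secrecy and the optimal secrecy exponent over all codes.

The main new step is Lemma~\ref{lem:key}. For a regular source, a message that tells the eavesdropper nothing about the individual source symbols must be nearly independent of her whole SI, given the common part. Its proof combines extrinsic information, as in the area theorem \cite{AKtB}, with a linear form of the double Markov lemma \cite{CsK}.

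Our codes use known tools: random binning \cite{YAG}, hashing conditioned on a predicate \cite{DS1}, and random expanders \cite{LE}. Common randomness is removed by an operator version \cite{AW} of Ahlswede's elimination technique. The exponent resembles that of soft covering with random codes \cite{YC}.

\subsection{Organization}
Section~\ref{sec:problem} defines the model, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:special} derives consequences, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\subsection{Notation}
All alphabets are finite, and logarithms are in base $2$. We write $[a]^+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. The sequence $Z^n$ with its $i$th entry deleted is $Z^{n\setminus i}$. Distances between distributions are in the norm $\|\cdot\|_1$. For matrices, $\|\cdot\|$ is the operator norm.

\section{Problem Statement}\label{sec:problem}
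Let $(X_i,W_i,Y_i,Z_i)$ be i.i.d.\ with distribution $p(x,w,y,z)$, and let $S=(X,W)$ be the sender's observation. Let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ be a distortion function, averaged over coordinates for sequences.

\begin{definition}[Code]
In a code with rates $(R,R_0)$, the key $K$ consists of $\lfloor nR_0\rfloor$ fair bits independent of $(S^n,Y^n,Z^n)$. A stochastic encoder maps $(S^n,K)$ to a message $M\in[2^{\lfloor nR\rfloor}]$ and to a sequence $\tilde X^n$, which it keeps private. The decoder outputs $\hat X^n=\psi(M,K,Y^n)$.

A sequence of codes has \emph{common reconstruction} \cite{Steinberg} if $\Pr\{\tilde X^n\ne\hat X^n\}\to0$. It is \emph{lossless} if $\Pr\{X^n\ne\hat X^n\}\to0$.
\end{definition}

Common reconstruction is no restriction for lossless codes. Nor is it one when $Y$ is a function of $S$, since the sender can then run the decoder.

\begin{definition}[Secrecy]
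The \emph{advantage} of the eavesdropper is
\begin{equation}\label{eq:sigma}
\sigma_n=\max_{f:\,\mathcal X^n\times\mathcal Z^n\to[0,1]}
\E\Big|\E[f(X^n,Z^n)\mid M,Z^n]-\E[f(X^n,Z^n)\mid Z^n]\Big|.
\end{equation}
A sequence of codes has \emph{entropic secrecy} if $\sigma_n\to0$. It has \emph{full equivocation} if $\frac1nH(X^n|M,Z^n)\to H(X|Z)$. For either criterion, the \emph{achievable region} is the closure of the set of nonnegative triples $(R,R_0,D)$ for which some sequence of codes meets the criterion and has $\limsup_n\E\, d(X^n,\hat X^n)\le D$.
\end{definition}

The function $f$ may depend on the code, but not on $M$. By convexity, the maximum is attained by a \emph{predicate}, that is, a $\{0,1\}$-valued function.

\begin{remark}
As in \cite{DS1}, predicates control all functions. Let $\phi=\phi(X^n,Z^n)$ have any range, and let $g(M,Z^n)$ be a guess of $\phi$. Draw $M'$ from $p(m|Z^n)$, using $Z^n$ alone. Assign independent fair signs $r(\cdot)$ to the possible values, so that $\E_r[r(a)r(b)]=\mathbb I\{a=b\}$. Then
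\[
\Pr\{g(M,Z^n)=\phi\}-\Pr\{g(M',Z^n)=\phi\}
=\E_r\E\big[r(g(M,Z^n))\big(r(\phi)-\E[r(\phi)|Z^n]\big)\big]\le2\sigma_n .
\]
\end{remark}

Let $C$ be the G\'acs--K\"orner common part of $S$ and $Z$. It is the connected component containing $(S,Z)$ in the bipartite graph with edges $\{(s,z):p(s,z)>0\}$. A random variable is a function of each of $S$ and $Z$ exactly when it is a function of $C$.

\begin{definition}[Regular source]
The source is \emph{regular} if, for every $f:\mathcal S\to\mathbb R$,
\[
\E[f(S)\mid X,Z]=\E[f(S)\mid Z]\quad\Longrightarrow\quad \E[f(S)\mid Z]=\E[f(S)\mid C].
\]
\end{definition}

This is an inclusion between the kernels of two matrices, so it can be checked by computing ranks. Lemma~\ref{lem:regular} gives two classes of regular sources.

\section{Main Results}\label{sec:main}
The two criteria lead to regions of the same form.

\begin{theorem}\label{thm:region}
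Let the source be regular, and let $C$ be a function of $Y$ (for example, a constant). Put $T=Z$ for entropic secrecy and $T=(X,Z)$ for full equivocation.

(i) With common reconstruction, a nonnegative triple $(R,R_0,D)$ is in the achievable region if and only if
\begin{align}
R&\ge I(S;V|Y),\label{eq:R}\\
R_0&\ge I(V;T)-I(V;Y),\label{eq:R0}\\
D&\ge\E\, d(X,\hat x(V))\label{eq:D}
\end{align}
for some $V$ with $V\to S\to(Y,Z)$ and $|\mathcal V|\le|\mathcal S|+2$, and some function $\hat x$.

(ii) If, in addition, $p(y|s)$ is stochastically degraded with respect to $p(t|s)$, the region without common reconstruction is obtained by replacing $\hat x(V)$ with $\hat x(V,Y)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:region}.\end{proof}

\begin{remark}
If the source is regular but $C$ is not a function of $Y$, part (i) still gives the pairs $(R_0,D)$ achievable at some message rate. One replaces $Y$ by $(Y,C)$ and drops \eqref{eq:R}. Indeed, giving $C^n$ to the receiver can only help, and appending $C^n$ to $M$ affects neither criterion.
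\end{remark}

For lossless coding in the model of \cite{GSOS}, we also determine how fast the advantage can vanish.

\begin{theorem}\label{thm:exp}
Let $W$ be constant and $p(x,y,z)$ arbitrary. Put $h=H(X|Y,C)$, and consider lossless sequences of codes with rates $R>H(X|Y)$ and $R_0\ge0$.

(i) There is $c>0$, depending only on $p$, such that every sequence satisfies
\[
\liminf_n\sigma_n\ge c\,\big(h-H(X|Z)-R_0\big).
\]

(ii) If $R_0<h$, every sequence satisfies $\limsup_n-\frac1n\log\sigma_n\le E(R,R_0)$, where
\begin{equation}\label{eq:E}
E(R,R_0)=\min\Big\{\frac{R+R_0-H(X|Y)}2,\;
\min_q\Big(\KL(q\|p_{XZ})+\frac12\big[R_0-h+H_q(X|Z)\big]^+\Big)\Big\}
\end{equation}
and $q$ ranges over the distributions on $\mathcal X\times\mathcal Z$ with $q_X=p_X$. Some sequence has $-\frac1n\log\sigma_n\to E(R,R_0)$.

(iii) If $R_0>h$, some sequence has $\sigma_n=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exp}.\end{proof}

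Both converses rest on the following lemma. Define the average effect of the message on single symbols by
\[
\tau_n=\frac1n\sum_{i=1}^n\sum_{x}\E\big|\Pr\{X_i=x\mid M,Z^n\}-p(x|Z_i)\big|.
\]

\begin{lemma}\label{lem:key}
For every regular source there is $\kappa<\infty$ such that every code, of any length, satisfies $I(M;Z^n|C^n)\le\kappa n\tau_n$. Moreover,
\[
\tau_n\le|\mathcal X|\sigma_n\qquad\text{and}\qquad\tau_n^2\le\tfrac2nI(X^n;M|Z^n).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

\section{Special Cases}\label{sec:special}
\begin{lemma}\label{lem:regular}
(i) If $W\to X\to Z$, and in particular if $W$ is constant, the source is regular.

(ii) If $|\mathcal X|(|\mathcal Z|-|\mathcal W|)\ge|\mathcal Z|-1$, then Lebesgue-almost every $p(x,w,y,z)$ is regular and has constant $C$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemmas}.\end{proof}

\begin{corollary}[Lossless coding without $W$]
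For every $p(x,y,z)$, the closure of the set of nonnegative rate pairs of lossless codes with entropic secrecy is given by
\[
R\ge H(X|Y),\qquad R_0\ge H(X|Y,C)-H(X|Z).
\]
\end{corollary}
\begin{proof}
The first inequality is the Slepian--Wolf converse, and the second follows from Theorem~\ref{thm:exp}(i). Suppose both are strict. The function minimized over $q$ in \eqref{eq:E} is then positive at $q=p_{XZ}$ and at every other $q$, and its minimum is attained. Hence $E(R,R_0)>0$, and parts (ii) and (iii) give achievability.
\end{proof}

For constant $C$, the key rate is $[I(X;Z)-I(X;Y)]^+$. For example, let $X$ be a fair bit. Let $Y$ be $X$ flipped with probability $0.1$, and let $Z$ be $X$ erased with probability $0.4$. Full equivocation needs about $0.469$ key bits per symbol, whereas about $0.069$ suffice to hide every function. Below that threshold, Appendix~\ref{app:exp} shows that $\tau_n$ stays bounded away from zero, so a positive fraction of the individual bits leak.

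\begin{corollary}[The value of the sender's SI]\label{cor:W}
Let the source be regular with constant $C$, and put
\[
R_W=\max_{p(v|x,w)}\big[I(V;Y|X)-I(V;Z|X)\big].
\]
For lossless coding with unrestricted message rate, the infimum of the key rates is
\[
[H(X|Y)-R_W]^+\qquad\text{and}\qquad[H(X|Y)-H(X|Z)-R_W]^+
\]
for full equivocation and for entropic secrecy, respectively.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:region}(i) with Hamming distortion and $D=0$. Then $X$ is a function of $V$, and the codes of Appendix~\ref{app:region} are lossless. The right-hand side of \eqref{eq:R0} becomes $H(X|Y)-H(X|T)-I(V;Y|X)+I(V;Z|X)$.
\end{proof}

So under both criteria $W$ replaces $R_W$ bits of key, which confirms the expectation of \cite{GSOS} for these sources. However, $R_W$ lacks the public auxiliary variable of the Ahlswede--Csisz\'ar one-way key capacity \cite{AC}, and this can matter.

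\begin{remark}
Let $W$ be a fair bit. Let $Y$ be $W$ erased with probability $0.6$, and let $Z$ be $W$ flipped with probability $0.1$. Let $X$ be a fair bit independent of all three. Then $R_W=0$, because $I(V;Z)\ge I(V;Y)$ for every $V$ when $W$ is uniform \cite{Nair}. The one-way key capacity is nevertheless positive, because $I(W;Y)>I(W;Z)$ for a sufficiently biased input. Full equivocation is therefore possible at some $R_0<1$. This source is not regular, so regularity cannot be dropped from Corollary~\ref{cor:W}.

Now regard $\mathcal Z$ as having three letters. By Lemma~\ref{lem:regular}(ii) and the continuity of $R_W$, almost every nearby source needs a key rate close to $1$. Thus an arbitrarily small generic perturbation removes the gain from key extraction.
\end{remark}

\begin{corollary}[$W=Y$]
Let $W=Y$, let the source be regular, and let $C$ be a function of $Y$. With $T$ as in Theorem~\ref{thm:region}, the achievable region is given by
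\[
R\ge I(X;\hat X|Y),\qquad R_0\ge I(\hat X;T|Y)-H(Y|T),\qquad D\ge\E\, d(X,\hat X)
\]
for some $p(\hat x|x,y)$.
\end{corollary}
\begin{proof}
For achievability take $V=(\hat X,Y)$. Conversely, with $\hat X=\hat x(V)$ we have $I(S;V|Y)\ge I(X;\hat X|Y)$. Since $I(Y;T|V)\le H(Y|V)$, we also have
\[
I(V;T)-I(V;Y)\ge I(V,Y;T)-H(Y)\ge I(\hat X;T|Y)-H(Y|T).\qedhere
\]
\end{proof}

For full equivocation the key rate is $[R_{X|Y}(D)-H(Y|X,Z)]^+$, where $R_{X|Y}$ is the conditional rate-distortion function. This expression appears in \cite{CK} under the different assumptions recalled above.

\begin{corollary}[Several receivers and eavesdroppers]
Let $W$ be constant. Suppose finitely many receivers, with SI $Y_j$, hold the key and must decode losslessly. Suppose each of finitely many non-colluding eavesdroppers has a constant common part with $X$. Let $h=\max_jH(X|Y_j)$ and $R_0<h<R$. Then one sequence of codes attains the optimal exponent against every eavesdropper, namely \eqref{eq:E} with $H(X|Y)=h$.
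\end{corollary}
\begin{proof}
The converse is Theorem~\ref{thm:exp} for the worst receiver. The random encoder of Appendix~\ref{app:exp} depends only on $p_X$, $h$ and the rates, so a union bound gives one encoder that serves all parties.
\end{proof}

\section{Conclusions}\label{sec:concl}
For lossless coding without SI at the sender, we determined the key rate and the optimal exponent of entropic secrecy for every source. With SI at all three parties, we determined the regions for entropic secrecy and full equivocation under the assumptions of Theorem~\ref{thm:region}. This does not give the entire equivocation region of the general model in \cite{GSOS}. We have not characterized intermediate equivocation levels, irregular sources, or general lossy decoding without common reconstruction.

\appendix
\section{Proof of Theorem~\ref{thm:region}}\label{app:region}
\subsection{Achievability}
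This part holds for every source. We use the following form of the leftover hash lemma, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:hash}
Let $(A^n,B^n)$ be i.i.d., and let $G$ be any bit jointly distributed with them. Fix $\epsilon>0$ and $\ell\le n(H(A|B)-\epsilon)$. Let $\beta:\mathcal A^n\to\{0,1\}^\ell$ be an independent, uniformly random function. Then $(\beta,\beta(A^n))$ is within distance $o(1)$ of being uniform and independent of $(B^n,G)$, uniformly in $G$ and $\ell$.
\end{lemma}

Fix $V$. Append an independent fair bit to it, so that $H(V|S)\ge1$. Since the region is closed, we may assume that, for some $\epsilon\in(0,1)$,
\[
R>I(S;V|Y)+3\epsilon,\qquad R_0>I(V;T)-I(V;Y)+3\epsilon .
\]

\noindent\textbf{Step 1}: Two protocols, following \cite{YAG}.

Let $\beta$ be a uniformly random function from $\mathcal V^n$ to strings of $\ell=\lceil n(H(V|Y)+\epsilon)\rceil$ bits. Split $\beta(V^n)$ as $(F,B_1,B_2)$. Here $F$ has $\ell_0=\lfloor n(H(V|S)-\epsilon)\rfloor$ bits, and $B_2$ has $\min\{\ell-\ell_0,\lfloor nR_0\rfloor\}$ bits. Since $H(V|S)\le H(V|T)$, the length of $(F,B_1)$ satisfies, for large $n$,
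\begin{equation}\label{eq:len}
\max\{\ell_0,\ \ell-\lfloor nR_0\rfloor\}\le n(H(V|T)-\epsilon).
\end{equation}
Put $\Gamma=(\beta,F)$ and $M_0=(B_1,B_2\oplus K')$, where $K'$ is a prefix of $K$. The length of $M_0$ is at most $n(I(S;V|Y)+2\epsilon)+2$.

In \emph{Protocol A}, the tuple $(S^n,V^n,Y^n,Z^n)$ is i.i.d.\ and independent of $\beta$. In \emph{Protocol B}, the pair $\Gamma$ is uniform, public and independent of the sources. The sender draws $V^n$ from its conditional distribution given $(S^n,\Gamma)$ in Protocol A, or arbitrarily where that is undefined.

In both protocols the receiver recovers $(F,B_1,B_2)$. It looks for the unique $\hat V^n$ in that bin with $p(\hat V^n|Y^n)\ge2^{-n(H(V|Y)+\epsilon/2)}$. For part (i), set $\hat X_i=\hat x(\hat V_i)$ and $\tilde X_i=\hat x(V_i)$. For part (ii), set $\hat X_i=\hat x(\hat V_i,Y_i)$.

\medskip\noindent\textbf{Step 2}: Reliability and secrecy.

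The protocols have the same conditional distribution given $(S^n,\Gamma)$. By Lemma~\ref{lem:hash} applied to $(V,S)$, their distance is therefore $o(1)$. In Protocol A, the decoding error is at most $2^{-n\epsilon/2}+o(1)$. So Protocol B has vanishing decoding error and distortion at most $D+o(1)$. It is lossless if $X=\hat x(V)$.

Let $f$ be a predicate and $G=f(X^n,Z^n)$. In Protocol A, the string $B_2\oplus K'$ is uniform and independent of the sources, $V^n$ and $\beta$. By \eqref{eq:len} and Lemma~\ref{lem:hash} applied to $(V,T)$, the pair $(\Gamma,M_0)$ is within $o(1)$ of being independent of $(T^n,G)$. The same then holds in Protocol B. Hence, in Protocol B, there is $\eta_n\to0$ such that
\begin{equation}\label{eq:avg}
\E\big|\E[f\mid\Gamma,M_0,Z^n]-\E[f\mid Z^n]\big|\le\eta_n\quad\text{for every predicate }f.
\end{equation}
If $T=(X,Z)$, continuity of conditional entropy also gives $I(X^n;M_0|Z^n,\Gamma)=o(n)$.

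\medskip\noindent\textbf{Step 3}: Replacing $\Gamma$ by a short index.

We cannot simply fix $\Gamma$, because $f$ could then depend on it. For each value $\gamma$, define a self-adjoint operator $A_\gamma$ on $L^2(p_{XZ}^n)$ by
\[
\langle f,A_\gamma f\rangle=\E\Big[\big(\E[f\mid\Gamma,M_0,Z^n]-\E[f\mid Z^n]\big)^2\,\Big|\,\Gamma=\gamma\Big]
\]
in Protocol B. Since $\Gamma$ is independent of the sources, $0\preceq A_\gamma\preceq I$.

Draw $N=n^2$ independent copies $\gamma_1,\dots,\gamma_N$ of $\Gamma$. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} gives
\[
\Pr\Big\{\Big\|\frac1N\sum_jA_{\gamma_j}-\E A_\Gamma\Big\|\ge t\Big\}\le2(|\mathcal X||\mathcal Z|)^ne^{-Nt^2/8},
\]
which vanishes for $t=n^{-1/4}$. The error probabilities, the distortion and $\frac1nI(X^n;M_0|Z^n,\Gamma=\gamma)$ are bounded functions of $\gamma$. By Chebyshev's inequality, their sample averages are also within $n^{-1/4}$ of their means with probability tending to one. Fix a sample with all these properties.

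The sender picks $j\in[N]$ uniformly, uses $\gamma_j$, and sends $M=(j,M_0)$. This message has at most $\lfloor nR\rfloor$ bits for large $n$. By \eqref{eq:avg}, every predicate has $\langle f,(\E A_\Gamma)f\rangle\le\eta_n$. The Cauchy--Schwarz inequality then gives $\sigma_n^2\le\eta_n+n^{-1/4}$. If $T=(X,Z)$, we also have $I(X^n;M|Z^n)=o(n)$.

\subsection{Converse}
Under either criterion, Lemma~\ref{lem:key} gives $I(M;Z^n|C^n)=o(n)$. Under full equivocation, $I(M;X^n|Z^n)=o(n)$ as well. So in both cases $I(M;T^n|C^n)=o(n)$. Since $C$ is a function of $T$ and of $Y$,
\begin{equation}\label{eq:MT}
I(M;T^n)=I(M;C^n)+o(n)\le I(M;Y^n)+o(n).
\end{equation}

Let $J=(M,K,\tilde X^n)$ in part (i), and $J=(M,K)$ in part (ii). In both cases $H(J|M,K,Y^n)=o(n)$, by Fano's inequality in the first. Put
\[
V_i=(J,T^{i-1},Y_{i+1}^n),\qquad V=(V_Q,Q),
\]
where $Q$ is uniform on $[n]$ and independent of everything else. Since $J\to S^n\to(Y^n,Z^n)$ and the source is memoryless, $V\to S_Q\to(Y_Q,Z_Q)$. We drop the subscript $Q$.

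\emph{Proof of \eqref{eq:R0}}: We have
\begin{align*}
nR_0+o(n)&\ge H(J|M,Y^n)\ \ge\ I(J;T^n|M)-I(J;Y^n|M)\\
&\stackrel{(a)}{\ge}I(J;T^n)-I(J;Y^n)-o(n)\\
&\stackrel{(b)}{=}\sum_i\big[I(J;T_i|T^{i-1},Y_{i+1}^n)-I(J;Y_i|T^{i-1},Y_{i+1}^n)\big]-o(n)\\
&\stackrel{(c)}{=}n\big[I(V;T)-I(V;Y)\big]-o(n).
\end{align*}
Here $(a)$ uses \eqref{eq:MT} and the fact that $J$ contains $M$. The sum in $(b)$ telescopes, which is the Csisz\'ar sum identity. Step $(c)$ uses the independence of the source letters.

\emph{Proof of \eqref{eq:R}}: The key is part of $J$ and is independent of $(S^n,Y^n)$. Hence
\begin{align*}
nR+o(n)&\ge H(J|K,Y^n)\ \ge\ I(S^n;J|Y^n)\\
&=\sum_iI(S_i;J,S^{i-1},Y^{n\setminus i}|Y_i)\ \stackrel{(a)}{\ge}\ \sum_iI(S_i;V_i|Y_i)=nI(S;V|Y).
\end{align*}
Step $(a)$ holds because $T^{i-1}\to(S^{i-1},Y^{i-1})\to(J,S_i,Y_i^n)$.

\emph{Proof of \eqref{eq:D}}: In part (i), $\tilde X_i$ is a function of $V_i$, and $\E\, d(X^n,\tilde X^n)\le D+o(1)$.

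In part (ii), pass $T^{i-1}$ through the degrading channel to obtain $\bar Y^{i-1}$. Then $(S^n,J,\bar Y^{i-1},Y_i^n)$ has the same distribution as $(S^n,J,Y^n)$. So the $i$th letter of $\psi(M,K,(\bar Y^{i-1},Y_i^n))$ is a randomized function of $(V_i,Y_i)$ with the same expected distortion as $\hat X_i$. The best deterministic function is no worse.

\subsection{Cardinality bound}
By the support lemma \cite[Appendix C]{EGK}, $|\mathcal S|+2$ values of $V$ suffice to preserve $p(s)$, $H(S|Y,V)$, $H(Y|V)-H(T|V)$ and the minimum expected distortion. The single-letter region is therefore closed. Letting $n\to\infty$ completes the converse. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
Here $C$ is a function of $X$, so $H(X|Y)=H(C|Y)+h$. Put
\[
a(q)=R_0-h+H_q(X|Z),\qquad b=R+R_0-H(X|Y)>0.
\]
Then
\begin{equation}\label{eq:E2}
E(R,R_0)=\min_{q:\,q_X=p_X}\Big(\KL(q\|p_{XZ})+\tfrac12\min\{[a(q)]^+,b\}\Big).
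\end{equation}

\subsection{Achievability}
Fix a small $\epsilon>0$. The message is $M=(M_1,M_2)$, where $M_1$ is a deterministic Slepian--Wolf description of $C^n$ at rate $H(C|Y)+\epsilon$. It is a function of $Z^n$, so it does not affect $\sigma_n$.

For part (iii), let $M_2$ be a Slepian--Wolf description of $X^n$ at rate $h+\epsilon$, encrypted by a one-time pad. This gives $\sigma_n=0$. We turn to part (ii).

\medskip\noindent\textbf{Step 1}: The code.

Put
\[
\rho=R-H(X|Y)-4\epsilon>0,\qquad N=2^{\lfloor n(R-H(C|Y)-2\epsilon)\rfloor},\qquad L=2^{\lfloor nR_0\rfloor+\lfloor n\rho\rfloor}.
\]
Call $x^n$ typical if its type is within $n^{-1/3}$ of $p_X$. For every typical $x^n$, every key $k$ and every $j\in[2^{\lfloor n\rho\rfloor}]$, draw $\beta(x^n,k,j)$ independently and uniformly from $[N]$. If $X^n$ is typical, the sender picks $j$ uniformly and sends $M_2=\beta(X^n,K,j)$. Otherwise it sends a uniform element of $[N]$.

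The receiver first decodes $C^n$. Among the typical sequences with $p(x^n|Y^n,C^n)\ge2^{-n(h+\epsilon)}$, it looks for the unique one with $\beta(x^n,K,j)=M_2$ for some $j$. Averaged over $\beta$, the error probability is at most $2^{n(h+\epsilon+\rho)}/N+o(1)=o(1)$.

\medskip\noindent\textbf{Step 2}: A spectral bound on every conditional type class.

Let $\Delta(x^n,m)=\Pr\{M_2=m|x^n\}-1/N$, which is zero for atypical $x^n$. For a set $\mathcal A$ of typical sequences, let $\Delta_{\mathcal A}$ be the submatrix with rows in $\mathcal A$. It is a sum of $|\mathcal A|L$ independent centered matrices
\[
\Xi=\tfrac1L\,\mathbf e_{x^n}\big(\mathbf e_{\beta(x^n,k,j)}-\tfrac1N\mathbf 1\big)^{\mathsf T},
\]
where the $\mathbf e$'s are coordinate vectors. These matrices satisfy
\[
\|\Xi\|\le\frac1L,\qquad\Big\|\sum\E\,\Xi\Xi^{\mathsf T}\Big\|\le\frac1L,\qquad\Big\|\sum\E\,\Xi^{\mathsf T}\Xi\Big\|\le\frac{|\mathcal A|}{LN}.
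\]
Let $v=\max\{1/L,\,|\mathcal A|/(LN)\}$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} gives
\[
\Pr\{\|\Delta_{\mathcal A}\|\ge t\}\le(|\mathcal A|+N)\exp\Big(-\frac{t^2/2}{v+t/(3L)}\Big).
\]
Take $t=n^2\sqrt v$. Since $1/L\le\sqrt v$, the bound is at most $(|\mathcal A|+N)e^{-n^2}$ for $n\ge3$.

For a joint type $q$ with typical $X$-marginal and a sequence $z^n$ of type $q_Z$, let $\mathcal A(q,z^n)$ be the set of $x^n$ that have joint type $q$ with $z^n$. There are $2^{O(n)}$ such sets. We can therefore fix $\beta$ with vanishing error probability and with $\|\Delta_{\mathcal A}\|\le n^2\sqrt v$ for all of them. By Cauchy--Schwarz, each such set and each $g:\mathcal A\to[-1,1]$ satisfy
\begin{equation}\label{eq:shell}
\frac1{|\mathcal A|}\sum_m\Big|\sum_{x^n\in\mathcal A}g(x^n)\Delta(x^n,m)\Big|
\le\min\Big\{2,\ n^2\max\Big\{\sqrt{\frac N{L|\mathcal A|}},\frac1{\sqrt L}\Big\}\Big\}.
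\end{equation}

\noindent\textbf{Step 3}: The advantage.

Given $f$, put $g=f-\E[f|Z^n]$. Since $\E[g|Z^n]=0$, the expectation in \eqref{eq:sigma} equals
\[
\sum_{z^n,m}\Big|\sum_{x^n}p(x^n,z^n)\,g(x^n,z^n)\,\Delta(x^n,m)\Big|.
\]
Split the inner sum into the sets $\mathcal A(q,z^n)$, on each of which $p(x^n,z^n)$ is constant, and apply \eqref{eq:shell}. Type $q$ has probability at most $2^{-n\KL(q\|p_{XZ})}$. Up to polynomial factors,
\[
|\mathcal A(q,z^n)|=2^{nH_q(X|Z)},\qquad N/L=2^{n(h-R_0+2\epsilon)},\qquad L=2^{n(b-4\epsilon)}.
\]
So the contribution of type $q$ has exponent at least $\KL(q\|p_{XZ})+\frac12\min\{[a(q)]^+,b\}-2\epsilon-o(1)$.

There are polynomially many types, and their $X$-marginals tend to $p_X$. The exponent is continuous on the compact set of $q$ supported within the support of $p_{XZ}$. By \eqref{eq:E2}, $\liminf_n-\frac1n\log\sigma_n\ge E(R,R_0)-2\epsilon$. Finally, let $\epsilon$ tend to zero slowly with $n$.

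\subsection{Converse}
\emph{Proof of (i)}: By Fano's inequality and $M\to X^n\to(Y^n,Z^n)$,
\begin{align*}
nh-o(n)&\le I(X^n;M,K|Y^n,C^n)\ \le\ I(X^n;M|C^n)+nR_0\\
&=I(Z^n;M|C^n)+I(X^n;M|Z^n)+nR_0\\
&\le\kappa n\tau_n+nH(X|Z)+nR_0 .
\end{align*}
The last step uses Lemmas~\ref{lem:key} and \ref{lem:regular}(i). Part (i) follows from $\tau_n\le|\mathcal X|\sigma_n$.

\emph{Proof of (ii)}: For a distribution $\mu$ of three random variables $(A,M,B)$, define $\sigma(\mu)$ by \eqref{eq:sigma} with $(A,B)$ in place of $(X^n,Z^n)$. The next lemma is proved in Appendix~\ref{app:lemmas}. Its part (c) uses a random test, in the spirit of the extractor lower bounds of \cite{RT}.

\begin{lemma}\label{lem:sigma}
(a) $|\sigma(\mu)-\sigma(\nu)|\le4\|\mu-\nu\|_1$.

(b) If $\mu$ and $\nu$ have the same channel from $(A,B)$ to $M$, and $\nu_{AB}\le\Lambda\mu_{AB}$, then $\sigma(\nu)\le2\Lambda\sigma(\mu)$.

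(c) Let $\lambda=\mu(A|M,B)/\mu(A|B)=\mu(M|A,B)/\mu(M|B)$. For every $\theta>0$,
\[
\sigma(\mu)\ge\tfrac16\sqrt\theta\;\mu\{\lambda\ge2,\ \mu(A|M,B)\ge\theta\}.
\]
The same bound holds with $\mu(M|A,B)$ in place of $\mu(A|M,B)$.
\end{lemma}

Fix a lossless sequence of codes and $0<\delta<(h-R_0)/2$. Fix $q$ with $q_X=p_X$ and with the same support as $p_{XZ}$. Let $\mu_n$ be the distribution of $(X^n,M,Z^n)$ when $(X^n,Z^n)\sim q^n$ and the encoder is unchanged. The distribution of $(X^n,M)$ and the common part $C$ are the same as under $p$.

\medskip\noindent\textbf{Step 1}: A consequence of decodability.

Let $C'$ be any function of $X$, put $h'=H(X|Y,C')$, and let $\pi(m|c'^n)$ be any channel. We claim that
\begin{equation}\label{eq:spec}
\Pr\big\{p(M|X^n)<2^{n(h'-R_0-\delta)}\pi(M|C'^n)\big\}\to0 .
\end{equation}
With probability tending to one, two things hold. First, $X^n$ lies in the list $\{\psi(M,k,Y^n)\}_k$, which has at most $2^{nR_0}$ elements. Second, $p(X^n|Y^n,C'^n)\le2^{-n(h'-\delta/2)}$. The probability that both hold together with the event in \eqref{eq:spec} is at most
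\[
\sum_{y^n,c'^n,m}p(y^n,c'^n)\,2^{nR_0}\,2^{-n(h'-\delta/2)}\,2^{n(h'-R_0-\delta)}\pi(m|c'^n)=2^{-n\delta/2}.
\]
This proves \eqref{eq:spec}. The event involves only $(X^n,M)$, so the claim also holds under $\mu_n$.

\medskip\noindent\textbf{Step 2}: Change of measure.

Let $\nu_n$ be $\mu_n$ conditioned on the event
\[
q^n(X^n,Z^n)\le2^{n(\KL(q\|p_{XZ})+\delta)}\,p_{XZ}^n(X^n,Z^n).
\]
By the law of large numbers, $\|\nu_n-\mu_n\|_1\to0$. The event does not involve $M$, so Lemma~\ref{lem:sigma}(b) gives, for large $n$,
\begin{equation}\label{eq:com}
\sigma_n\ge\tfrac14\,2^{-n(\KL(q\|p_{XZ})+\delta)}\,\sigma(\nu_n).
\end{equation}

\noindent\textbf{Step 3}: The advantage under $\nu_n$.

We claim that, for all large $n$,
\begin{equation}\label{eq:claim}
\sigma(\nu_n)\ge2^{-n\left(\frac12\min\{[a(q)]^+,\,b\}+2\delta\right)}.
\end{equation}
Suppose this fails along a subsequence, and restrict attention to that subsequence. Then $\sigma(\nu_n)\to0$, so $\sigma(\mu_n)\to0$ by Lemma~\ref{lem:sigma}(a). The source $q$ is regular by Lemma~\ref{lem:regular}(i). Hence Lemma~\ref{lem:key} gives $I(M;Z^n|C^n)=o(n)$ under $\mu_n$.

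The negative part of an information density has expectation less than one. Markov's inequality therefore gives $\mu_n(M|Z^n)\le2^{n\delta}p(M|C^n)$ with probability tending to one. Now apply \eqref{eq:spec} twice: with $C'=C$ and $\pi=p(m|c^n)$, and with $C'$ constant and $\pi$ uniform. With $\mu_n$-probability tending to one,
\begin{align*}
\lambda=p(M|X^n)/\mu_n(M|Z^n)&\ge2^{n(h-R_0-2\delta)},\\
\mu_n(X^n|M,Z^n)=\lambda\,q^n(X^n|Z^n)&\ge2^{-n(a(q)+3\delta)},\\
\mu_n(M|X^n,Z^n)=p(M|X^n)&\ge2^{-n(b+\delta)} .
\end{align*}

Since $\|\nu_n-\mu_n\|_1\to0$, the ratio of any marginal of $\nu_n$ to the same marginal of $\mu_n$ tends to one in probability. So the three bounds hold for $\nu_n$ as well, up to a factor $4$. The first bound tends to infinity, and Lemma~\ref{lem:sigma}(c) yields
\[
\sigma(\nu_n)\ge\tfrac{1-o(1)}{12}\,2^{-\frac n2(\min\{a(q),\,b\}+3\delta)} .
\]
For large $n$ this exceeds the right-hand side of \eqref{eq:claim}, a contradiction.

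Combine \eqref{eq:com} and \eqref{eq:claim}, and let $\delta\to0$. The distributions $q$ considered here are dense among those in \eqref{eq:E2} with finite divergence. By continuity, $\limsup_n-\frac1n\log\sigma_n\le E(R,R_0)$. \qed

\section{Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
On the finite-dimensional space of functions $f:\mathcal S\to\mathbb R$, consider the linear maps
\[
\Phi f=\E[f(S)|X,Z]-\E[f(S)|Z],\qquad\Psi f=\E[f(S)|Z]-\E[f(S)|C].
\]
Regularity says that $\ker\Phi\subseteq\ker\Psi$, so $\Psi$ factors through $\Phi$. Hence there is $\kappa_0$ with $\E|\Psi f|\le\kappa_0\E|\Phi f|$ for all $f$.

Let $U\to S\to Z$, with $U$ on an alphabet of any size. Apply this inequality to $f_u(s)=p(u|s)$ and sum over $u$. By Bayes' rule, the result is
\[
\E\big\|p_{Z|U,C}-p_{Z|C}\big\|_1\le\kappa_0\,\E\big\|p_{X|U,Z}-p_{X|Z}\big\|_1 .
\]
Let $p_*$ be the smallest positive value of $p(z)$. Every positive value of $p(z|c)$ is at least $p_*$. Bounding relative entropy by the $\chi^2$-divergence gives
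\begin{equation}\label{eq:one}
I(U;Z|C)\le\frac{\log e}{p_*}\,\E\big\|p_{Z|U,C}-p_{Z|C}\big\|_1\le\kappa\,\E\big\|p_{X|U,Z}-p_{X|Z}\big\|_1,
\end{equation}
where $\kappa=\kappa_0(\log e)/p_*$.

Now put $U_i=(M,Z^{n\setminus i})$. Since $M\to S^n\to Z^n$ and the source is memoryless, $U_i\to S_i\to Z_i$. Each $C_j$ is a function of $Z_j$, so
\[
I(M;Z^n|C^n)=\sum_iI(M;Z_i|Z^{i-1},C^n)\le\sum_iI(U_i;Z_i|C_i).
\]
Apply \eqref{eq:one} to each term. Since $(U_i,Z_i)=(M,Z^n)$, the sum is at most $\kappa n\tau_n$.

The predicates $\mathbb I\{x_i=x\}$ give $\tau_n\le|\mathcal X|\sigma_n$. The $X_i$ are conditionally independent given $Z^n$, so $\sum_iI(X_i;M|Z^n)\le I(X^n;M|Z^n)$. Pinsker's and Jensen's inequalities then give the last bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) Here $\E[f(S)|X,Z]=\E[f(S)|X]$. If this equals $\E[f(S)|Z]$, it is a function of each of $S$ and $Z$. It is then a function of $C$, and so it equals $\E[f(S)|C]$.

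(ii) Almost every $p$ is strictly positive, and then $C$ is constant. For regularity it suffices that the linear system
\begin{equation}\label{eq:sys}
\sum_wp(x,w,z)\big(f(x,w)-g(z)\big)=0\qquad\text{for all }(x,z)
\end{equation}
has no solutions other than $f=g=\text{const}$. This holds when some minor of order $|\mathcal X||\mathcal W|+|\mathcal Z|-1$ is nonzero. Minors are polynomials in $p$, so it is enough to find one $p$, not necessarily positive, with this property.

Write $\mathcal Z=\{0,\dots,m\}$ and $\mathcal W=\{0,\dots,r\}$. The hypothesis is $|\mathcal X|(m-r)\ge m$. So there are sets $\mathcal Z_x\subseteq[m]$ of size $r$ whose intersection over $x$ is empty. Let $(X,Z)$ be uniform. Let $W=w$ if $Z$ is the $w$th element of $\mathcal Z_X$, and let $W=0$ if $Z\notin\mathcal Z_X$. Then \eqref{eq:sys} gives $g(z)=f(x,0)=g(0)$ whenever $z\notin\mathcal Z_x$. Every $z$ lies outside some $\mathcal Z_x$, so $g$ is constant. Every pair $(x,w)$ occurs, so $f$ equals the same constant.
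\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $\mathcal T$ be the set of pairs with $p(a^n|b^n)\le2^{-n(H(A|B)-\epsilon/2)}$. For each $(b^n,g)$, put $\mu(a^n)=p(a^n,g|b^n)\,\mathbb I\{(a^n,b^n)\in\mathcal T\}$. The $\mu$-mass of a given bin has variance at most $2^{-\ell}\|\mu\|_2^2$. So the expected absolute deviations of the bin masses from their common mean sum to at most $2^{\ell/2}\|\mu\|_2\le2^{-n\epsilon/4}$. Summing over $g$ and averaging over $b^n$ bounds the distance by $2\cdot2^{-n\epsilon/4}+2\Pr(\mathcal T^c)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
Put $\Theta_\mu(a,m,b)=\mu(a,m,b)-\mu(a,b)\mu(m|b)$. Since $\sum_a\Theta_\mu(a,m,b)=0$,
\begin{equation}\label{eq:bil}
\sigma(\mu)=\max_{0\le f\le1}\sum_{m,b}\Big|\sum_af(a,b)\Theta_\mu(a,m,b)\Big|
=\frac12\max_{|f|,|g|\le1}\sum_{a,m,b}f(a,b)\,g(m,b)\,\Theta_\mu(a,m,b).
\end{equation}

(a) The triangle inequality gives $\|\Theta_\mu-\Theta_\nu\|_1\le4\|\mu-\nu\|_1$.

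(b) Let $f$ attain $\sigma(\nu)$, and put
\[
f'(a,b)=\big(f(a,b)-\E_\nu[f|B=b]\big)\frac{\nu(a,b)}{\Lambda\mu(a,b)},
\]
with $f'=0$ where $\nu(a,b)=0$. Then $|f'|\le1$, $\E_\mu[f'|B]=0$, and $\E_\mu\big|\E_\mu[f'|M,B]\big|=\sigma(\nu)/\Lambda$. Use $(1+f')/2$ in the definition of $\sigma(\mu)$.

(c) In the last expression of \eqref{eq:bil}, let the values of $f$ be independent fair signs, and optimize over $g$. Khintchine's inequality \cite{Szarek} states that $\E|\sum_ar_au_a|\ge\|u\|_2/\sqrt2$ for independent fair signs $r_a$. It gives
\[
\sigma(\mu)\ge\frac1{2\sqrt2}\,\E\big\|\mu_{A|M,B}-\mu_{A|B}\big\|_2 .
\]
Let $\mathcal E$ be the event in the statement. On $\mathcal E$ we have $(\mu(a|m,b)-\mu(a|b))^2\ge\theta\mu(a|m,b)/4$. The norm above is therefore at least
\[
\tfrac12\sqrt{\theta\,\mu(\mathcal E|M,B)}\ge\tfrac12\sqrt\theta\,\mu(\mathcal E|M,B).
\]
Taking expectations and using $4\sqrt2<6$ proves the first bound. The second follows because \eqref{eq:bil} is symmetric in $A$ and $M$.
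\end{proof}

\end{document}
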